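# A SHORT PROOF OF THE IZMAILOV–SOLODOV THEOREM ON THE PERTURBED NEWTON METHOD VIA RESCALING OF ITERATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short self-contained proof of the local convergence theorem for the perturbed Newton method stated by Izmailov and Solodov, under the same smoothness and perturbation assumptions. Its main part concerns a singular solution that is 2-regular in a null direction of the Jacobian. It asserts linear convergence with ratio 1/2 from a truncated cone and, under one more condition on the perturbation, from an asymptotically dense starlike set. After the $k$th error is multiplied by $2^k$, the analysis reduces to one nonsingular linear equation and one nonincreasing function. The same argument gives asymptotically dense convergence domains at such solutions when the variables or the equations are transformed by a $C^2$-diffeomorphism.

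**Key words:** perturbed Newton method; singular solution; 2-regularity; rescaling; starlike domain; linear convergence.

**AMS subject classifications.** 65H10, 65J15, 49M15.

## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$, and let $\bar x$ solve the equation

$$\Phi(x)=0. \tag{1.1}$$

The *perturbed Newton method* (pNM) moves from a point $x$ to $x^+=x+\xi$, where

$$\Phi(x)+\Phi'(x)\xi=\omega(x). \tag{1.2}$$

Here $\omega:\mathbb R^n\to\mathbb R^n$ is given, and $\omega\equiv0$ corresponds to the usual Newton method (NM). Izmailov and Solodov [10, Theorem 2.1] describe the behavior of the pNM near $\bar x$ in three statements, reproduced in Theorem 2.1 below. The first is the classical one for nonsingular $\Phi'(\bar x)$. The other two concern singular solutions satisfying a 2-regularity condition. Our purpose is to prove all three using only elementary calculus and linear algebra.

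Convergence of the NM from cones around null directions of $\Phi'(\bar x)$ was studied in [3, 6, 12]. Griewank [5] obtained an asymptotically dense domain by showing that, from most directions, the first step enters such a cone. The cone result was extended to the pNM by Izmailov, Kurennoy and Solodov [7]; see also the survey [9], and [4, 11] for weaker smoothness. Several of these works allow higher-order singularities or perturbed Jacobians, which we do not consider. The proof in [10] takes the nonsingular case from [8, Theorem 2.12], the cone result from [7, Theorem 1], and an expansion of the first step from [9, Lemma 1], and then follows Griewank's scheme.

Most of the work on that route lies in the cited results. The iteration system is split into two blocks, and one block of unknowns is eliminated. An induction then controls the normalized errors together with upper and lower bounds on the ratios of successive errors. These controls depend on each other, since each normalization divides by the norm of the new error.

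We avoid both the elimination and the normalization by fixing the scale in advance:

$$x^k-\bar x=t_ku^k,\qquad t_k=2^{-k}t_0,$$

where $u^k$ need not be a unit vector. A step then becomes the single linear equation (3.1), whose matrix has a bounded inverse. This equation describes the first step as well as the later ones. The induction becomes the single inequality (3.4), and the ratio $1/2$ is read off at the end. We know of no earlier proof arranged in this way.

Some ingredients are borrowed. The operator $M(u)$ below, and division of the degenerate equations by a small parameter, are standard in the theory of 2-regular mappings and in bifurcation theory; see, e.g., [1, 2]. The estimates (3.3) are a rescaled counterpart of [7, Lemma 1], and geometric decay of the changes of direction also drives the earlier proofs. The use of one preliminary step and a nonzero polynomial to obtain density is due to [5], and was adapted to the pNM in [10]. No result from these sources is used without proof.

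Section 2 states the theorem, and Section 3 proves it. Sections 4 and 5, which the proof does not need, apply the same argument to the two kinds of transformations considered in [10].

We finish with notation. Norms are Euclidean, and $I$ is the identity. We put $A=\Phi'(\bar x)$ and, when it exists, $Q=\Phi''(\bar x)$, writing $Q[u]$ for the linear operator $Q[u,\cdot]$. The orthogonal projector onto $(\operatorname{im}A)^\perp$ is $\Pi$, and $x_1$ is the orthogonal projection of $x$ onto $(\ker A)^\perp$. The mapping $\Phi$ is *2-regular* at $\bar x$ in a direction $\bar\xi$ if

$$\operatorname{im}A+Q[\bar\xi,\ker A]=\mathbb R^n. \tag{1.3}$$

For $\bar\xi\ne0$ and $\varepsilon,\delta>0$, we use the truncated cone with its vertex removed,

$$K_{\varepsilon,\delta}(\bar x;\bar\xi)=\left\{x\ \middle|\ 0<\|x-\bar x\|\le\varepsilon,\ \left\|\frac{x-\bar x}{\|x-\bar x\|}-\frac{\bar\xi}{\|\bar\xi\|}\right\|\le\delta\right\}.$$

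A set $S$ is *starlike* with respect to $\bar x$ if it contains the segment $(\bar x,x]$ for each $x\in S$. Such a set is *asymptotically dense* at $\bar x$ if the vectors $(x-\bar x)/\|x-\bar x\|$, $x\in S\setminus\{\bar x\}$, form an open dense subset of the unit sphere. In the language of [10], these are the directions that are not excluded.

## 2 Preliminaries

For an iterative method, let $D$ be the set of starting points $x^0$ for which all the iterates $x^k$ are uniquely defined, differ from $\bar x$, and satisfy

$$x^k\to\bar x,\qquad \frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\to\frac12 .$$

In this section and the next, the method is the pNM. All estimates in the following statement, which is [10, Theorem 2.1], are for $x\to\bar x$.

**Theorem 2.1** *Let $\bar x$ solve* (1.1).

*(a) Suppose that $\Phi$ is differentiable near $\bar x$, that $\Phi'$ is continuous at $\bar x$, that $A$ is nonsingular, and that*

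$$\omega(x)=o(\|x-\bar x\|). \tag{2.1}$$

*Then, from every $x^0$ sufficiently near $\bar x$, the pNM iterates are uniquely defined and converge to $\bar x$ superlinearly. They converge quadratically if, in addition,*

$$\omega(x)=O(\|x-\bar x\|^2), \tag{2.2}$$

$$\Phi'(x)-A=O(\|x-\bar x\|). \tag{2.3}$$

*(b) Suppose that $\Phi$ is twice differentiable near $\bar x$, with*

$$\Phi''(x)-Q=O(\|x-\bar x\|), \tag{2.4}$$

*and that* (1.3) *holds for some $\bar\xi\in\ker A\setminus\{0\}$. Let $\omega$ satisfy* (2.2) *and*

$$\Pi\omega(x)=O(\|x-\bar x\|\,\|x_1-\bar x_1\|)+O(\|x-\bar x\|^3). \tag{2.5}$$

*Then $K_{\varepsilon,\delta}(\bar x;\bar\xi)\subset D$ for some $\varepsilon>0$ and $\delta>0$.*

*(c) Suppose, in addition to the assumptions of (b), that*

$$\Pi\omega(x)=o(\|x-\bar x\|^2). \tag{2.6}$$

*Then $D$ contains a set that is starlike with respect to $\bar x$ and asymptotically dense at $\bar x$.*

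Three conventions, implicit in [10], should be mentioned. First, (2.1) is understood to include $\omega(\bar x)=0$; alternatively, the method stops if it hits $\bar x$. Second, the starting point $\bar x$ is left out in (b), since a singular system cannot determine a unique step. Third, if $\bar\xi=0$, then (1.3) says that $A$ is nonsingular. In that case item (a) gives convergence from a whole ball, with a superlinear rate in place of the ratio $1/2$.

From now on we translate the variables so that $\bar x=0$. Assume (2.4). Applying the mean-value inequality to $\Phi'(x)-A-Q[x]$, and then integrating along $[0,x]$, we get

$$\Phi'(x)=A+Q[x]+O(\|x\|^2),\qquad \Phi(x)=Ax+\tfrac12Q[x,x]+O(\|x\|^3). \tag{2.7}$$

Define

$$M(u)=A+\Pi Q[u].$$

Since $\Pi A=0$, we have

$$(I-\Pi)M(u)=A,\qquad M(u)u=Au+\Pi Q[u,u]. \tag{2.8}$$

Condition (1.3) makes $M(\bar\xi)$ nonsingular. Indeed, applying $\Pi$ to (1.3) gives $M(\bar\xi)\ker A=\operatorname{im}\Pi$. Thus the range of $M(\bar\xi)$ contains $\operatorname{im}\Pi$, and hence also every vector $Ah=M(\bar\xi)h-\Pi Q[\bar\xi,h]$. It is therefore all of $\mathbb R^n$.

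## 3 Rescaling of iterates

We write the current iterate and the next one as

$$x=tu,\qquad x^+=\frac t2\,u^+,\qquad t>0.$$

Estimates in $t$ and $u$ are uniform for small $t>0$ and for $u$ near a fixed vector $v$.

**Lemma 3.1** *Assume* (2.2) *and* (2.4)*, and let $M(v)$ be nonsingular. Then, for all small $t>0$ and all $u$ near $v$, the matrix $\Phi'(tu)$ is nonsingular, and the resulting unique pNM step satisfies*

$$M(u)u^+=\Pi Q[u,u]+2t^{-2}\Pi\omega(tu)+O(t). \tag{3.1}$$

**Proof.** Equation (1.2) is the same as

$$\Phi'(x)x^+=\Phi'(x)x-\Phi(x)+\omega(x). \tag{3.2}$$

Substitute (2.7) and divide by $t/2$:

$$\big(A+tQ[u]+O(t^2)\big)u^+=t\big(Q[u,u]+2t^{-2}\omega(tu)\big)+O(t^2).$$

Now multiply by the nonsingular matrix $I-\Pi+t^{-1}\Pi$. Since $\Pi A=0$, and $t^{-2}\omega(tu)$ is bounded by (2.2), the result is

$$\big(M(u)+O(t)\big)u^+=\Pi Q[u,u]+2t^{-2}\Pi\omega(tu)+O(t).$$

The matrix on the left is close to $M(v)$, so it has a bounded inverse, and $\Phi'(tu)$ is nonsingular too. The right-hand side is bounded, and hence so is $u^+$. Moving the term $O(t)u^+$ to the right gives (3.1). ∎

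**Proof of Theorem 2.1.**

*Item (a).* Near $0$, the matrix $\Phi'(x)$ has a bounded inverse. By (3.2) and the mean-value inequality,

$$\|x^+\|=O\Big(\|x\|\sup_{s\in[0,1]}\|\Phi'(x)-\Phi'(sx)\|+\|\omega(x)\|\Big).$$

This is $o(\|x\|)$ under (2.1), and $O(\|x\|^2)$ under (2.2) and (2.3). In particular, $\|x^+\|\le\|x\|/2$ on a small ball around $0$, and all the assertions follow.

*Item (b).* We prove the following property.

> (P) If $v\in\ker A\setminus\{0\}$ and $M(v)$ is nonsingular, then $tu\in D$ for all small $t>0$ and all $u$ near $v$.

This gives (b) on taking $v=\bar\xi$, because each $x\in K_{\varepsilon,\delta}(0;\bar\xi)$ equals $tu$ with $t=\|x\|/\|\bar\xi\|\le\varepsilon/\|\bar\xi\|$ and $\|u-\bar\xi\|\le\delta\|\bar\xi\|$.

As $A$ is injective on $(\ker A)^\perp$, we have $\|u_1\|=O(\|Au\|)$. Hence (2.5) gives $t^{-2}\Pi\omega(tu)=O(\|Au\|+t)$. We now use (3.1) twice, first applying $I-\Pi$ to it, and then subtracting $M(u)u$ from it. By (2.8), this yields

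$$Au^+=O(t),\qquad M(u)(u^+-u)=O(\|Au\|+t).$$

Thus there are $C\ge1$ and $r\in(0,\|v\|)$ such that, whenever $0<t\le r$ and $\|u-v\|\le r$, the step is uniquely defined and

$$\|Au^+\|\le Ct,\qquad \|u^+-u\|\le C(\|Au\|+t). \tag{3.3}$$

Set

$$L(t,u)=\|u-v\|+C\|Au\|+4C^2t.$$

If $t>0$ and $L(t,u)\le r$, then (3.3) applies, and

$$L(t/2,u^+)\le\|u-v\|+C(\|Au\|+t)+C^2t+2C^2t\le L(t,u). \tag{3.4}$$

Since $L(0,v)=0$, we have $L(t_0,u^0)\le r$ for all small $t_0>0$ and all $u^0$ near $v$. By (3.4), all the iterates $x^k=t_ku^k$, $t_k=2^{-k}t_0$, are then uniquely defined, with $L(t_k,u^k)\le r$. Consequently,

$$0<\|v\|-r\le\|u^k\|\le\|v\|+r,$$

so that $0\ne x^k\to0$. The first estimate in (3.3) gives $Au^k\to0$, and the second then gives $u^{k+1}-u^k\to0$. Therefore

$$\frac{\|x^{k+1}\|}{\|x^k\|}=\frac{\|u^{k+1}\|}{2\|u^k\|}\to\frac12,$$

which proves (P).

*Item (c).* When $M(u)$ is nonsingular, put

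$$\pi(u)=M(u)^{-1}\Pi Q[u,u]. \tag{3.5}$$

Let $G$ be the set of $u$ for which both $M(u)$ and $M(\pi(u))$ are nonsingular, and fix $u\in G$. Then $A\pi(u)=0$ by (2.8), and both $u$ and $\pi(u)$ are nonzero, because $M(0)=A$ is singular. Lemma 3.1 with $v=u$, together with (2.6), shows that $u^+\to\pi(u)$ as $t\to0+$. By (P) with $v=\pi(u)$, there is $\tau(u)>0$ such that $(t/2)u^+\in D$, and hence $tu\in D$, for $0<t\le\tau(u)$. Thus $D$ contains the starlike set

$$S=\{tu\mid u\in G,\ 0<t\le\tau(u)\}.$$

By Cramer's rule, $\det M(\pi(u))=p(u)/(\det M(u))^n$ for some polynomial $p$. Hence $G$ is the set where the polynomial $p(u)\det M(u)$ does not vanish. This polynomial is not identically zero: (2.8) gives $\pi(\bar\xi)=\bar\xi$, so $\bar\xi\in G$. Therefore $G$ is open and dense in $\mathbb R^n$. Its image under $u\mapsto u/\|u\|$ is then open and dense in the unit sphere, and this image is exactly the set of directions of $S$. ∎

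Note that the proofs of (b) and (c) use the method only through the fact that its step is uniquely defined and satisfies (3.1), for the $t$ and $u$ specified in Lemma 3.1.

## 4 Transformations of variables

Let $\varphi$ be a $C^2$-diffeomorphism of an open set $U$ onto an open neighborhood of $\bar x$. The Newton method with transformed variables (NMTV) of [10] sends $x=\varphi(z)$ to $\varphi(z+\zeta)$, where

$$\Phi(x)+\Phi'(x)\varphi'(z)\zeta=0.$$

Let $x=tu$ be as in Lemma 3.1, applied with $\omega\equiv0$. Then $\Phi'(x)$ is nonsingular, and the NM displacement $\xi=(t/2)u^+-tu$ is $O(t)$. So $\zeta=\varphi'(z)^{-1}\xi=O(t)$ is unique, $z+\zeta\in U$ for small $t$, and

$$\varphi(z+\zeta)=x+\xi+O(t^2).$$

Passing from the NM to the NMTV thus changes $u^+$ by $O(t)$, and (3.1) with $\omega\equiv0$ remains true. The observation at the end of Section 3 now gives [10, Proposition 3.2].

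**Proposition 4.1** *Let $\Phi$ and $\bar x$ be as in Theorem 2.1(b), and let $\varphi$ be a $C^2$-diffeomorphism onto an open neighborhood of $\bar x$. Then the set $D$ of the NMTV contains a set that is starlike with respect to $\bar x$ and asymptotically dense at $\bar x$.*

## 5 Transformations of equations

Let $\psi$ be a $C^2$-diffeomorphism between open neighborhoods of $0$, with $\psi(0)=0$. The Newton method with transformed equations (NMTE) is the NM applied to $\psi(\Phi(x))=0$. As observed in [10], it is the pNM with

$$\omega(x)=\psi'(y)^{-1}\big(\psi'(y)y-\psi(y)\big),\qquad y=\Phi(x).$$

Put $R=\psi'(0)^{-1}\psi''(0)$. Taylor's formula gives $\omega(x)=\frac12R[y,y]+o(\|y\|^2)$, while $y=Ax+O(\|x\|^2)$ by (2.7). Hence $\omega(x)=O(\|x_1\|^2+\|x\|^4)$, so (2.2) and (2.5) hold, and with them (P).

Condition (2.6) may fail. However, for fixed $u$ we have $2t^{-2}\omega(tu)\to R[Au,Au]$ as $t\to0+$. If $M(u)$ is nonsingular, (3.1) therefore gives

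$$u^+\to\widetilde\pi(u)=M(u)^{-1}\Pi\big(Q[u,u]+R[Au,Au]\big).$$

The proof of item (c) needs only three properties of the limit mapping (3.5): its values lie in $\ker A$, it becomes polynomial after multiplication by $\det M(u)$, and it fixes $\bar\xi$. The mapping $\widetilde\pi$ has all three, and we obtain the following result.

**Proposition 5.1** *Let $\Phi$, $\bar x$ and $\bar\xi$ be as in Theorem 2.1(b), and let $\psi$ be a $C^2$-diffeomorphism between open neighborhoods of $0$, with $\psi(0)=0$. Then the set $D$ of the NMTE contains $K_{\varepsilon,\delta}(\bar x;\bar\xi)$ for some $\varepsilon,\delta>0$. It also contains a set that is starlike with respect to $\bar x$ and asymptotically dense at $\bar x$.*

The first conclusion is [10, Proposition 4.2], while the second is not obtained there. If $\psi''$ is Lipschitz-continuous, the second also follows by applying the unperturbed theorem to $\psi\circ\Phi$. The argument above does not need this extra smoothness.
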